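# Reparameterized Low-Rank Adaptation Needs Θ(dr/ε²) Samples: A Dimension-Free Analysis via Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Truong et al. (2025) model low-rank adaptation (LoRA) with shared query and value updates as a mixture of experts. Their main theorem states that, in fixed dimension, over-specified least squares recovers the updates at rate $(\log n/n)^{1/4}$. We determine the minimax rate jointly in the sample size $n$, the dimension $d$ and the rank $r$. For separated gates and inputs dominated by a Gaussian law, it is $\sqrt{dr/n}$, with no logarithm and with constants independent of $d$ and $r$. Least squares with an explicit fusion penalty attains this rate for every fitted expert, even when there are too many experts. The result holds for any bounded key matrix and any linear or non-linear reparameterization. We also show that unpenalized least squares can be inconsistent at rank two, so the earlier theorem fails as stated. For rank-one or symmetric updates and identity key, we prove that theorem in a log-free and dimension-free form.

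## 1. Introduction

LoRA (Hu et al., 2022) fine-tunes a model by learning rank-$r$ corrections of its $d\times d$ weight matrices. It is used when $d$ is large, so a sample complexity bound for it should say how the cost grows with $d$ and $r$.

Truong et al. (2025) study LoRA through a mixture of experts (MoE) regression model. When the query and value updates share one reparameterization, their Theorems 5.2 and 5.3 bound a Voronoi loss of the least squares estimator by $\mathcal O_P(\sqrt{\log n/n})$. An update fitted by several experts then has error $(\log n/n)^{1/4}$, which corresponds to about $\epsilon^{-4}$ samples for accuracy $\epsilon$. The constant depends in an unknown way on $d$, $r$ and the true parameters, and the proof is written for the identity key matrix.

We show that the correct sample complexity is $\Theta(dr/\epsilon^2)$. There are two difficulties. First, the usual passage from regression error to parameter error relies on compactness, which is lost as $d$ grows. We restore it by restricting the regression function to a random ellipse. Second, quadratic gates have heavy tails in high dimension, and a single observation can saturate a gate. We bound the total effect of such observations separately.

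**Contributions.** **(i)** We prove that a penalized least squares estimator recovers all updates at rate $\sqrt{dr/n}$ (Theorem 4.3), and that no estimator does better (Theorem 4.5). **(ii)** We give a rank-two counterexample to Theorem 5.2 of Truong et al. (Proposition 4.2), and we sharpen that theorem for rank-one and symmetric updates (Theorem 4.4). **(iii)** Our guarantee needs no condition on the activations. **(iv)** Without sharing, we show that no sample size suffices in the worst case, even for separated experts (Proposition 4.1).

**Organization.** Sections 2 and 3 cover earlier work and background. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\gamma=N(0,I_d)$, and $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm. For a matrix $U$, let $h_U(x)=x^\top Ux-\operatorname{tr}U$. Sample and population averages are $P_n$ and $P$. Constants $c,C>0$ may change from line to line. They depend only on the numbers $L',w_0,R,\Delta,\kappa$ of Section 4 and on any further parameters indicated. **They do not depend on $n$, $d$, $r$ or the noise level $\nu$.**

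## 2. Related Works

**Low-rank adaptation.** The analysis of Truong et al. (2025) was extended to several attention heads by Diep et al. (2025), again in fixed dimension. Arunan J (2026) bounds the excess risk of LoRA by $\mathcal O(rd\log n/n)$ under an assumed quadratic growth of the risk, and gives a lower bound for trace regression. Quadratic growth fails for an over-specified MoE, and finding a dimension-free substitute is our main task.

**Mixture of experts.** Voronoi losses come from Manole and Ho (2022). Nguyen et al. (2024) and Akbarian et al. (2024) use them for least squares with softmax and quadratic gates. Nguyen et al. (2026) track expert separation in Gaussian MoE with a known number of experts. Ghosh et al. (2026) obtain prediction bounds that are optimal in the dimension up to logarithms. Our inverse bound keeps the local and global scheme of Truong et al., but lets the dimension vary along the contradicting sequence.

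**Finite mixtures.** Penalizing distances between atoms is due to Chen and Khalili (2008). Manole and Khalili (2021) use such a penalty to obtain pointwise root-$n$ rates up to logarithms. Merging atoms into barycenters is studied by Do et al. (2024) and Hai et al. (2025). We borrow both ideas. Doss et al. (2023) obtain sharp dimension dependence for Gaussian location mixtures, where the density is linear in the mixing measure. The regression function studied here is a ratio of two such linear expressions.

## 3. Preliminaries

**LoRA as a mixture of experts.** Let $M_Q,K,M_V\in\mathbb R^{d\times d}$ be the frozen query, key and value matrices. The model of Truong et al. is

$$f(x)=\sum_i\frac{\exp\big(x^\top(M_Q+Z_{Q,i})Kx+c_i\big)}{\sum_{i'}\exp\big(x^\top(M_Q+Z_{Q,i'})Kx+c_{i'}\big)}\,(M_V+Z_{V,i})x,\tag{1}$$

where all updates $Z_{Q,i},Z_{V,i}$ have rank at most $r$, and $1\le r\le d$.

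**Reparameterization.** Sharing means $Z_{Q,i}=Z_{V,i}=Z_i$. The linear version takes $Z=W_2BW_1A$, and the non-linear version takes $Z=\sigma_2(W_2B)\sigma_1(W_1A)$.

The gate sees only the symmetric matrix $S(Z)=\frac12(ZK+K^\top Z^\top)$. Put $q_Z=h_{S(Z)}$, and let $w_i\propto\exp(c_i+\operatorname{tr}(Z_iK))$ sum to one. A normalization is needed because a common shift of the $c_i$ leaves (1) unchanged. For the mixing measure $G=\sum_iw_i\delta_{Z_i}$, equation (1) becomes

$$f_G(x)=M_Vx+\frac{\sum_iw_ie^{q_{Z_i}(x)}Z_ix}{D_G(x)},\qquad D_G=\sum_iw_ie^{q_{Z_i}}.$$

## 4. Minimax Analysis of LoRA With and Without Reparameterization

**Problem setup.** We observe

$$Y_m=f_{G_*}(X_m)+\nu\xi_m,\qquad m=1,\dots,n,$$

where all $X_m\sim\mu$ and $\xi_m\sim\gamma$ are independent, and $\nu>0$. We assume throughout that

$$\|K\|_{\rm op}\le R,\qquad \mu\le\kappa\gamma .$$

Any law with bounded support and bounded density satisfies the second condition for some $\kappa$. In every dimension, one may take $\kappa=1$ for Gaussian inputs, and $\kappa=2$ for Gaussian inputs conditioned on $\|x\|^2\le2d$.

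Let $\mathcal G$ consist of the mixing measures with at most $L'$ atoms such that $w_i\ge w_0$, $\operatorname{rank}Z_i\le r$ and $\|Z_i\|\le R$. Every compact parameter space lies in such a class. The truth $G_*=\sum_{j=1}^Lw_j^*\delta_{Z_j^*}$, with $L$ unknown, belongs to

$$\mathcal G_\Delta=\{G\in\mathcal G:\ \|S(Z_j)-S(Z_k)\|\ge\Delta\text{ for all }j\ne k\}.$$

**Voronoi loss.** Put the index $i$ in the cell $\mathcal V_j$ if $S(Z_j^*)$ is the true gate nearest to $S(Z_i)$, breaking ties by the smallest $j$. The mass and barycenter of the cell are

$$\bar w_j=\sum_{i\in\mathcal V_j}w_i,\qquad \bar Z_j=\frac1{\bar w_j}\sum_{i\in\mathcal V_j}w_iZ_i,$$

with $\bar Z_j=Z_j^*$ for an empty cell. Define

$$u=\sum_j\big(|\bar w_j-w_j^*|+\|\bar Z_j-Z_j^*\|\big),\qquad s=\max_j\max_{i\in\mathcal V_j}\|Z_i-\bar Z_j\|,$$

$$\mathcal L_1(G,G_*)=u+s,\qquad\mathcal L_2(G,G_*)=u+s^2.$$

Every fitted update is within $\mathcal L_1$ of a true one, and no cell is empty once $u<w_0$.

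The loss $\mathcal D_2$ of Truong et al. adds the mass errors $|\bar w_j-w_j^*|$, the terms $w_i\|Z_i-Z_j^*\|$ in singleton cells, and the terms $w_i\|Z_i-Z_j^*\|^2$ in larger cells. Their cells are defined by distances between updates, and they agree with ours when $\mathcal L_1<\Delta/(2R)$. As all the losses are bounded,

$$\mathcal D_2\le C\mathcal L_2,\qquad\mathcal L_2\le C\mathcal L_1.$$

If $\mathcal D_2$ is computed with weights proportional to $e^{c_i}$, a Taylor expansion of $e^{-\operatorname{tr}(ZK)}$ at each barycenter gives the same comparison, with an extra factor that depends on $r$ but not on $d$.

### 4.1 Without Reparameterization: No Finite Sample Complexity

Theorem 5.1 of Truong et al. gives a lower bound of order $n^{-1/2}$ for a loss on the unshared factors. The worst-case error in fact does not decay at all, even for their products.

**Proposition 4.1.** *Let $K=I$. There are two models of the form (1), each with three experts, query updates at mutual distance at least $1$, and value updates at mutual distance at least $1/3$, with the following property. For every $n$ and every estimator of the set of value updates, the Hausdorff error is at least $1/12$ with probability at least $1/2$ under one of the two models.*

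### 4.2 With Reparameterization: Optimal Sample Complexity

#### 4.2.1 Linear Reparameterization

Sharing leaves one degeneracy: a change in $Z$ that fixes $S(Z)$ moves an expert without moving its gate. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and take $d=r=2$ and $K=I$. The measures $\frac12\delta_{\beta J}+\frac12\delta_{-\beta J}$ have the same regression function for all $\beta$. So no estimator is consistent without a condition on the true gates.

The same degeneracy affects least squares even when there is only one true expert.

**Proposition 4.2.** *Let $d=r=2$, $K=I$, $G_*=\delta_0$, and let $\mu$ be uniform on the unit disc. Fit two experts by least squares, with $c_1=c_2$ and $Z_i\in\{aI+bJ:|a|,|b|\le1\}$. For any choice of minimizers,*

$$\liminf_{n\to\infty}\mathbb P\Big(\max_i\|\widehat Z_i\|\ge\sqrt2\Big)\ge\frac12 .$$

Hence $\mathcal D_2$ need not tend to zero, contrary to Theorem 5.2 of Truong et al. We therefore use the criterion

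$$\mathcal Q(G)=P_n\|Y-f_G(X)\|^2+\lambda\,\Pi(G),\qquad \Pi(G)=\sum_{i,i'}w_iw_{i'}\|Z_i-Z_{i'}\|,$$

with the explicit tuning

$$\lambda=\max(1,\nu)\sqrt{dr/n}.$$

**Theorem 4.3 (Main theorem).** *Let $G_*\in\mathcal G_\Delta$ and $\Lambda\ge1$. For all $n,d,r$, with probability at least $1-e^{-\Lambda dr}$, every $\widehat G\in\mathcal G$ with $\mathcal Q(\widehat G)\le\mathcal Q(G_*)$ satisfies*

$$\mathcal L_1(\widehat G,G_*)\le C_\Lambda\max(1,\nu)\sqrt{\frac{dr}{n}} .$$

*In particular, this holds for a minimizer of $\mathcal Q$ over any subset of $\mathcal G$ that contains $G_*$.*

In fixed dimension, the error of an over-specified update thus improves from $(\log n/n)^{1/4}$ to $n^{-1/2}$. In growing dimension, the bound is informative as soon as $n$ is a large multiple of $\max(1,\nu^2)\,dr$.

In two natural cases the unpenalized estimator does work, and the bound of Truong et al. can be sharpened.

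**Theorem 4.4.** *Let $K=I$, $G_*\in\mathcal G_\Delta$ and $\Lambda\ge1$. Let $\widehat G$ be a least squares estimator over a subset of $\mathcal G$ that contains $G_*$. Suppose that $r=1$, or that all updates in this subset are symmetric. With probability at least $1-e^{-\Lambda dr}$,*

$$\mathcal L_2(\widehat G,G_*)\le C_\Lambda\max(1,\nu)\sqrt{dr/n}.$$

Both theorems are optimal, even locally and with $L$ known.

**Theorem 4.5.** *Let $G_0\in\mathcal G_{2\Delta}$ have atoms of norm at most $R/2$. Let $\mathcal B$ consist of the measures in $\mathcal G_\Delta$ obtained by moving its first atom by at most $\nu\sqrt{dr/n}$. For every estimator $\widehat G$ and each $a\in\{1,2\}$,*

$$\sup_{G_*\in\mathcal B}\mathbb P_{G_*}\Big(\mathcal L_a(\widehat G,G_*)\ge c\min\big(1,\nu\sqrt{dr/n}\big)\Big)\ge\frac12 .$$

For a fixed noise level and small $\epsilon$, the sample complexity is therefore $\Theta(dr/\epsilon^2)$.

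#### 4.2.2 Non-Linear Reparameterization

Theorem 4.3 allows any subset of $\mathcal G$. It therefore recovers the updates $\sigma_2(W_2B)\sigma_1(W_1A)$ at rate $\sqrt{dr/n}$ for arbitrary activations, including ReLU.

Theorem 5.3 of Truong et al. concerns the two factors separately. It assumes, among other things, that $(B,A)\mapsto\sigma_2(B)\sigma_1(A)$ is injective. For continuous activations this fails on every open box. Indeed, if the activations are injective on all its coordinate intervals, they map the box onto an open set. That set contains distinct pairs $(B',A')$ and $(\tau B',A'/\tau)$. Without a further normalization, the products are thus the right target.

## 5. Conclusion

With shared updates and separated gates, the MoE model of LoRA has minimax rate $\sqrt{dr/n}$, and a bounded number of surplus experts costs only a constant factor. Three limits remain. The constants come from a compactness argument, so their dependence on $L',w_0,R,\Delta,\kappa$ is not explicit. The dependence on $\nu$ is shown to be sharp only when $\nu$ is bounded below. Finally, we do not give an efficient algorithm for minimizing $\mathcal Q$.

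## A. Proofs of the Results

### A.1 Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** Let $O$ be the projection onto the first coordinate. For $\tau\in\{1,2\}$, take query updates $(0,O,2O)$, value updates $(0,O/(1+\tau),O)$, and $(e^{c_1},e^{c_2},e^{c_3})=(1,1+\tau,\tau)$. With $z=e^{x_1^2}$,

$$f(x)-M_Vx=\frac{z+\tau z^2}{1+(1+\tau)z+\tau z^2}\,Ox=\frac z{1+z}\,Ox .$$

The data have the same law for both values of $\tau$. The two sets of value updates are at Hausdorff distance $1/6$, so the triangle inequality finishes the proof. ∎

**Proposition 4.2.** Write the fitted updates as $(a\pm\alpha)I+(b\pm\beta)J$, and put $v=\alpha^2$ and $\tau=\alpha\beta$. Then

$$f(x)-M_Vx=(a+v\psi_v(x))\,x+(b+\tau\psi_v(x))\,Jx,\qquad\psi_v(x)=\frac{\tanh(\sqrt v\,\|x\|^2)}{\sqrt v}.$$

The function $\psi_v$ is analytic across $v=0$, with $\psi_0(x)=\|x\|^2$. The parameter $\theta=(a,b,v,\tau)$ ranges over a compact set, on which the right side vanishes identically only at $\theta=0$. Hence $\widehat\theta\to0$ in probability. Near $0$, the only constraint is $\tau^2\le v(1-|b|)^2$.

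Without this constraint, the model is a regular non-linear regression near $0$, because its derivatives $x$, $Jx$, $\|x\|^2x$, $\|x\|^2Jx$ are linearly independent. So, with probability tending to one, the residual sum of squares has a unique stationary point $\tilde\theta$ in a fixed small ball. Moreover, $\sqrt n\,\tilde\theta$ has a centered non-degenerate Gaussian limit. Thus $\mathbb P(\tilde v<0)\to1/2$.

On this event, apart from probability $o(1)$, the point $\widehat\theta$ is not stationary. It must then satisfy $\widehat\tau^2=\widehat v(1-|\widehat b|)^2$.

Suppose that $\widehat v=0$. Then $(\widehat a,\widehat b)$ is the linear least squares fit on $(x,Jx)$. Differentiating along the feasible curve $v=\tau^2/(1-|\widehat b|)^2$ shows that its residual vector is orthogonal to $(\|X_m\|^2JX_m)_{m\le n}$. For $n\ge2$, this inner product is a non-degenerate Gaussian given almost every design. So this case has probability zero.

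Therefore $\widehat v>0$ and $|\widehat\beta|=1-|\widehat b|$. One fitted update then has $J$-coefficient $\pm1$, and hence norm at least $\sqrt2$. ∎

### A.2 Proofs of Theorems 4.3 and 4.4

For $i\in\mathcal V_j$, put $E_i=Z_i-\bar Z_j$. Let $\mathbb E_j$ denote the average over $\mathcal V_j$ with weights $w_i/\bar w_j$, so that $\mathbb E_jE=0$. Define

$$U_j=\bar Z_j-Z_j^*,\qquad g_j=\max_{i\in\mathcal V_j}\|S(E_i)\|,\qquad g=\max_jg_j,$$

with $g_j=0$ for an empty cell, and

$$t=u+sg,\qquad F_G=f_G-f_{G_*},\qquad\rho=\sqrt{dr/n}.$$

Note that $g\le Rs$ and $u,s,t\le C$. The following two propositions are proved in Sections A.4 and A.5.

**Proposition A.1 (Inverse bound).** *For every $\eta>0$ there is $C_\eta$ such that, for all $G\in\mathcal G$ and $G_*\in\mathcal G_\Delta$:*

*(i) $t\le C_\eta\|F_G\|_{L^1(\mu)}+\eta s$;*

*(ii) if $K=I$, then $t\le C_\eta\|F_G\|_{L^1(\mu)}+\eta s^2$.*

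**Proposition A.2 (Sampling error).** *Let $\rho\le1$ and $\Lambda\ge1$. With probability at least $1-e^{-\Lambda dr}$, all $G\in\mathcal G$ satisfy*

$$|P_n\langle\xi,F_G(X)\rangle|\le C_\Lambda\rho\,(t+\rho),\qquad\|F_G\|_{L^1(\mu)}\le P_n\|F_G(X)\|+C_\Lambda\rho .$$

The losses are bounded, so we may assume $\lambda\le1$. We work on the event of Proposition A.2, take $G=\widehat G$, and let constants depend on $\Lambda$.

**Proof of Theorem 4.3.** By Jensen's inequality, pairs of atoms in different cells contribute to $\Pi(G)$ at least

$$\sum_{j\ne k}\bar w_j\bar w_k\|\bar Z_j-\bar Z_k\|\ge\Pi(G_*)-Cu .$$

Pairs within $\mathcal V_j$ contribute at least $\bar w_j\sum_{i\in\mathcal V_j}w_i\|E_i\|$. Hence $\Pi(G)-\Pi(G_*)\ge w_0^2s-Cu$.

Expanding $\mathcal Q(G)\le\mathcal Q(G_*)$ now gives

$$P_n\|F_G\|^2+w_0^2\lambda s\le2\nu P_n\langle\xi,F_G\rangle+C\lambda u\le C_1\lambda(t+\lambda).\tag{2}$$

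Apply Proposition A.1(i) with $\eta=w_0^2/(2C_1)$. By (2) and the second bound of Proposition A.2,

$$t\le C\sqrt{\lambda(t+\lambda)}+C\lambda+\tfrac12(t+\lambda).$$

Thus $t\le C\lambda$, and (2) gives $s\le C\lambda$. Since $u\le t$, the theorem follows. ∎

**Proof of Theorem 4.4.** We first show that $s^2\le C_2t$. For symmetric updates, $g=s$ and this is immediate.

For $r=1$, the quadratic form $\mathsf q(Z)=\|Z\|^2-2\|S(Z)\|^2+(\operatorname{tr}Z)^2$ vanishes at every atom. In each non-empty cell, therefore, $0=\mathsf q(\bar Z_j)+\mathbb E_j\mathsf q(E)$. It follows that

$$\mathbb E_j\|E\|^2\le2g^2+|\mathsf q(\bar Z_j)-\mathsf q(Z_j^*)|\le2g^2+Cu .$$

The last step uses $|\operatorname{tr}U_j|\le\sqrt{L'+1}\,\|U_j\|$, which holds because $U_j$ has rank at most $L'+1$. Hence $w_0s^2\le Ct$.

Proposition A.1(ii) with $\eta=1/(2C_2)$ now gives $t\le C\|F_G\|_{L^1(\mu)}$. The least squares property and Proposition A.2 give $P_n\|F_G\|^2\le C\lambda(t+\lambda)$. So $t\le C\sqrt{\lambda(t+\lambda)}+C\lambda$, and $\mathcal L_2\le Ct\le C\lambda$. ∎

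### A.3 Proof of Theorem 4.5

Let $Z_1$ be the first atom of $G_0$. Choose $A\in\mathbb R^{r\times d}$ with orthonormal rows whose span contains the rows of $Z_1$. By a volume argument, the unit ball of $\mathbb R^{d\times r}$ contains a $1/8$-separated set with at least $8^{dr}$ elements.

For $B$ in this set, let $G_B$ be $G_0$ with $Z_1$ replaced by $Z_1+\delta BA$, where $\delta=c_0\min(1,\nu\rho)$. The new atom has rank at most $r$. So $G_B\in\mathcal B$ if $c_0\le\min(1,R/2,\Delta/R)$.

Put $U=\delta(B-B')A$. Since the softmax is Lipschitz,

$$\|f_{G_B}(x)-f_{G_{B'}}(x)\|\le\|Ux\|+C|q_U(x)|\max_Z\|Zx\|,$$

where $Z$ ranges over the atoms of $G_B$. Gaussian moment bounds and $\mu\le\kappa\gamma$ show that the $L^2(\mu)$ norm of the right side is at most $C\delta$. Hence the pairwise Kullback–Leibler divergences of the samples are at most $Cn\delta^2/\nu^2\le Cc_0^2dr$.

By Fano's inequality, every rule for identifying $B$ has maximal error probability at least

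$$1-\frac{Cc_0^2dr+\log2}{dr\log8}\ge\frac12$$

when $c_0$ is small. The means $\int Z\,dG_B$ are $w_0\delta/8$-separated, and $\|\int Z\,d(G-G_*)\|\le(1+R)u$. So an estimate with $u<w_0\delta/(16(1+R))$ identifies $B$. Since $\mathcal L_a\ge u$, the theorem follows. ∎

### A.4 Proof of Proposition A.1

#### A.4.1 Dimension-Free Tools

For a homogeneous polynomial $p$, let $|p|_{\rm B}$ be the Frobenius norm of its symmetric coefficient tensor. For a vector of such polynomials, sum the squares over coordinates. We use the following standard facts, whose constants depend only on the degrees.

* **(F1)** The $L^l(\gamma)$ norms, $2\le l<\infty$, of polynomial maps are equivalent, with constants also depending on $l$. This is Gaussian hypercontractivity.
* **(F2)** If $p$ has degree at most $\ell$ and degree-$\ell$ part $p_\ell$, then $|p_\ell|_{\rm B}\le\|p\|_\gamma$. This follows from the Hermite expansion.
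* **(F3)** For homogeneous $p$ and $p'$, one of them scalar, $|pp'|_{\rm B}\ge c|p|_{\rm B}|p'|_{\rm B}$ (Beauzamy et al., 1990).
* **(F4)** For a homogeneous map $p:\mathbb R^d\to\mathbb R^d$, $|x^\top p|_{\rm B}\le|p|_{\rm B}$. This holds because symmetrization is an orthogonal projection.
* **(F5)** A non-zero scalar polynomial of degree at most $\ell$ satisfies $\gamma(|p|\le\tau\|p\|_\gamma)\le C\tau^{1/\ell}$ (Carbery and Wright, 2001).

**Lemma A.3.** *For symmetric $T_1,\dots,T_k$, the polynomial $p=\sum_i(x^\top T_ix)^2$ satisfies $\max_i\|T_i\|^2\le(2k+3)|p|_{\rm B}$.*

*Proof.* Evaluating $p$ on unit vectors gives $\|T_i\|_{\rm op}^2\le|p|_{\rm B}$. Pairing the coefficient tensor of $p$ with $T_1\otimes T_1$ gives

$$3|p|_{\rm B}\|T_1\|^2\ge\sum_i\big[\langle T_i,T_1\rangle^2+2\operatorname{tr}(T_iT_1T_iT_1)\big]\ge\|T_1\|^4-2k|p|_{\rm B}\|T_1\|^2 .$$

The same argument applies to every index. ∎

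The next lemma replaces linear independence in fixed dimension. Its proof uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

**Lemma A.4.** *Let $T_1,\dots,T_k$ be symmetric, with $\|T_a\|\le R'$ and $\|T_a-T_b\|\ge\Delta'>0$ for $a\ne b$. Let $p_a:\mathbb R^d\to\mathbb R^d$ be polynomial maps of degree at most $\ell$. There is $c>0$, depending only on $k,\ell,R',\Delta',\kappa$, such that*

$$\mu\Big\{\Big\|\sum_ae^{h_{T_a}}p_a\Big\|\ge c\max_a\|p_a\|_\gamma\Big\}\ge\frac12 .$$

*Proof.* By scaling, assume $\max_a\|p_a\|_\gamma=1$. Let $X,X'\sim\gamma$ and a uniform angle $\vartheta$ be independent. Then $X_\vartheta=X\cos\vartheta+X'\sin\vartheta$ has law $\gamma$, and

$$h_{T_a}(X_\vartheta)=\alpha_a+\operatorname{Re}(\zeta_ae^{2\mathrm i\vartheta}),$$

where

$$\alpha_a=\tfrac12\big(h_{T_a}(X)+h_{T_a}(X')\big),\qquad\zeta_a=\tfrac12\big(h_{T_a}(X)-h_{T_a}(X')\big)-\mathrm iX^\top T_aX' .$$

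Apply Chebyshev's inequality to $\alpha_a$ and $\zeta_a$. Apply (F5) to $X^\top(T_a-T_b)X'$ and to $\|p_a(X)\|^2$. This gives $M$, independent of $d$, such that with probability at least $1-1/(4\kappa)$,

$$|\alpha_a|,|\zeta_a|\le M,\qquad|\zeta_a-\zeta_b|\ge1/M\ \ (a\ne b),\qquad\max_a\|p_a(X)\|\ge1/M .$$

Fix such $X,X'$. The maps $\vartheta\mapsto p_a(X_\vartheta)$ are trigonometric polynomials of degree at most $\ell$. Their coefficients span at most $k(2\ell+1)$ dimensions, so after an isometry they take values in $\mathbb R^{k(2\ell+1)}$. Divide them by their largest supremum norm, which is at least $1/M$, and call the results $\tilde p_a$. The function

$$\Psi(\vartheta)=\sum_a\exp\big(\alpha_a+\operatorname{Re}(\zeta_ae^{2\mathrm i\vartheta})\big)\,\tilde p_a(\vartheta)$$

then belongs to a family that is compact in the supremum norm and does not depend on $d$.

No member of this family vanishes identically. To see this, continue it analytically in $z=e^{\mathrm i\vartheta}$ to $\mathbb C\setminus\{0\}$. Its terms are Laurent polynomials multiplied by $\exp(\alpha_a+\frac12\zeta_az^2+\frac12\bar\zeta_az^{-2})$. Let $z\to\infty$ along a ray on which the numbers $\operatorname{Re}(\zeta_az^2)$ are distinct. One non-zero term then dominates the others.

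Each member therefore has finitely many zeros. By compactness, there is $c'>0$ such that $\mathbb P_\vartheta(\|\Psi\|<c')\le1/(4\kappa)$ for all members. Otherwise a uniform limit of members would vanish on a set of positive measure.

Thus $\gamma\{\|\sum_ae^{h_{T_a}}p_a\|<c'/M\}\le1/(2\kappa)$, and $\mu\le\kappa\gamma$ completes the proof. ∎

#### A.4.2 Global Part

Suppose that (i) or (ii) fails for some $\eta$. Then there is a sequence of instances $(d,r,K,\mu,G,G_*)$, whose index we suppress, with

$$t>0,\qquad\|F_G\|_{L^1(\mu)}=o(t),\qquad\begin{cases}s\le t/\eta&\text{in case (i)},\\ s^2\le t/\eta&\text{in case (ii)}.\end{cases}\tag{3}$$

Below, $o_P$ and $O_P$ refer to $x\sim\mu$ along this sequence. A polynomial map $p$ is $O_P(\|p\|_\gamma)$, because $\mu\le\kappa\gamma$.

Embed the span of the matrices $Z_i,Z_j^*,S(Z_i),S(Z_j^*)$ isometrically in $\mathbb R^{4L'}$. Pass to a subsequence on which the numbers of atoms and the cells are constant, the weights converge, and the embedded matrices converge. Call their limits $z_i,z_j^*,v_i,v_j^*$, respectively. The $v_j^*$ are distinct.

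We will use Lemma A.4 in the following form.

**Grouping principle.** Suppose that $\sum_ae^{h_{T_a}}p_a=o_P(\tau)$, where the number of terms, the degrees and the norms $\|T_a\|$ are bounded, and $\|p_a\|_\gamma=O(\tau)$. Suppose also that all distances $\|T_a-T_b\|$ converge. Group together the indices with limiting distance zero. Then the sum of the $p_a$ over each group is $o(\tau)$ in $L^2(\gamma)$.

Indeed, replacing each $T_a$ by a representative of its group changes the sum by $o_P(\tau)$. The representatives are eventually separated, so Lemma A.4 applies.

Since $D_GD_{G_*}=O_P(1)$, condition (3) gives

$$H:=D_GD_{G_*}F_G=\sum_{i,j}w_iw_j^*\,e^{q_{Z_i}+q_{Z_j^*}}(Z_i-Z_j^*)x=o_P(t).\tag{4}$$

Apply the grouping principle with $\tau=1$, and recall that $\|Zx\|_\gamma=\|Z\|$. Using the limiting weights, we obtain for every vector $\sigma$

$$\sum_{(i,j):\,v_i+v_j^*=\sigma}w_iw_j^*(z_i-z_j^*)=0 .\tag{5}$$

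The map $S$ is linear, with norm at most $R$. So (5) also holds with $v_i-v_j^*$ in place of $z_i-z_j^*$. This step uses the sharing of queries and values.

For $y\in\mathbb R^{4L'}$, put

$$\mathsf D(y)=\sum_iw_ie^{\langle v_i,y\rangle},\qquad\mathsf N(y)=\sum_iw_ie^{\langle v_i,y\rangle}z_i,$$

and define $\mathsf D_*,\mathsf N_*$ in the same way. The two versions of (5) say that

$$\mathsf N\mathsf D_*=\mathsf N_*\mathsf D,\qquad\mathsf D_*\nabla\mathsf D=\mathsf D\nabla\mathsf D_* .$$

Since $\mathsf D(0)=\mathsf D_*(0)=1$, the second identity gives $\mathsf D=\mathsf D_*$. The first then gives $\mathsf N=\mathsf N_*$.

By linear independence of exponentials, each $v_i$ equals some $v_j^*$, and necessarily $i\in\mathcal V_j$. Each cell also has limiting mass $w_j^*$ and limiting barycenter $z_j^*$. Hence no cell is empty, and

$$u\to0,\qquad g\to0 .\tag{6}$$

#### A.4.3 Local Part

**Step 1 – Expansion.** Let $\alpha_j=\bar w_j/w_j^*-1$, and define the polynomials

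$$a_j=\alpha_j+q_{U_j}+\tfrac12\mathbb E_j[q_E^2],\qquad b_j=U_jx+\mathbb E_j[q_E\,Ex].$$

Both are $O(t)$ in $L^2(\gamma)$, since $g^2\le Rsg$. By (6) and $\mathbb E_jE=0$,

$$\sum_{i\in\mathcal V_j}w_ie^{q_{Z_i}}=w_j^*e^{q_{Z_j^*}}\big(1+a_j+o_P(t)\big),$$

$$\sum_{i\in\mathcal V_j}w_ie^{q_{Z_i}}(Z_i-Z_j^*)x=w_j^*e^{q_{Z_j^*}}\big(b_j+o_P(t)\big).$$

Here the remainders are $O_P(t(u+g))$.

Substitute these expansions into (4). The zeroth-order terms cancel by antisymmetry. Write $p\approx p'$ when $\|p-p'\|_\gamma=o(t)$. The grouping principle with $\tau=t$ gives, for every $\sigma$,

$$\sum_{(j,k):\,v_j^*+v_k^*=\sigma}w_j^*w_k^*\big[a_j(Z_j^*-Z_k^*)x+b_j\big]\approx0 .\tag{7}$$

Relabel the true experts so that some linear functional is strictly decreasing along $v_1^*,\dots,v_L^*$. We prove by induction on $j$ that

$$sg_j=o(t),\qquad\|U_j\|=o(t),\qquad\alpha_j-\alpha_1=o(t).\tag{8}$$

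These bounds imply $a_j\approx\alpha_1$ and $b_j\approx0$.

In case (i), the first bound in (8) already follows from (3) and (6). In case (ii), it will follow from (3) once we show $g_j^2=o(t)$.

**Step 2 – The extreme expert.** Only the pair $(1,1)$ has sum $2v_1^*$, so (7) gives $b_1\approx0$.

In case (ii), the cubic part of $b_1$ is $\mathbb E_1[(x^\top Ex)Ex]$. Its inner product with $x$ is $\mathbb E_1[(x^\top S(E)x)^2]$. By (F2), (F4) and Lemma A.3, we get $g_1^2=o(t)$.

In both cases, then, $sg_1=o(t)$ and $U_1x\approx b_1\approx0$. This proves (8) for $j=1$.

**Step 3 – The remaining experts.** Let $j>1$ and take $\sigma=v_1^*+v_j^*$. By the ordering, every pair with this sum, other than $(1,j)$ and $(j,1)$, has both indices below $j$.

For those other pairs, the induction hypothesis and (F1) allow us to replace each $a_k$ by $\alpha_1$ and each $b_k$ by $0$. Their contributions then cancel by antisymmetry. With $W=Z_j^*-Z_1^*$, what remains of (7) is

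$$(a_j-\alpha_1)Wx+b_j\approx0,\qquad\text{where }\|S(W)\|\ge\Delta\text{ and }\|W\|\ge\Delta/R .$$

The degree-five part is $\frac12\mathbb E_j[(x^\top S(E)x)^2]\,Wx$. By (F2), (F3) and Lemma A.3, we get $g_j^2=o(t)$. Thus $sg_j=o(t)$ in both cases, and

$$(\alpha_j-\alpha_1+q_{U_j})Wx+U_jx\approx0 .$$

The cubic part of this expression is $(x^\top S(U_j)x)Wx$. So (F2) and (F3) give $\|S(U_j)\|=o(t)$, and consequently

$$\|(\alpha_j-\alpha_1)W+U_j\|=o(t).$$

Applying $S$ gives $\alpha_j-\alpha_1=o(t)$, and then $\|U_j\|=o(t)$. This completes the induction.

Finally, $\sum_jw_j^*\alpha_j=0$, so (8) implies $\alpha_j=o(t)$ for all $j$. Therefore $t=u+sg=o(t)$, which contradicts $t>0$. ∎

### A.5 Proof of Proposition A.2

Constants in this section may depend on $\Lambda$. Put $k=2L'$ and $p=(\Lambda+2)dr$. Let $\mathcal U$ be the set of $d\times d$ matrices with rank at most $2kr$ and norm at most one. We use two covering bounds, valid for $0<\delta\le1$.

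* The set $\mathcal U$ has a $\delta$-net of size at most $(C/\delta)^{Cdr}$ (Candès and Plan, 2011, Lemma 3.1).
* A bounded subset of $C^{4k}([0,1]^k)$ has metric entropy at most $C\delta^{-1/4}$ in the supremum norm (Kolmogorov and Tikhomirov, 1959).

**Step 1 – Reduction to $2k$ features.** Given $G$, choose an orthonormal basis $O_1,\dots,O_k$ of the span of all $Z_i,Z_j^*$. Choose another, $T_1,\dots,T_k$, of the span of their images under $S$. Pad both lists with zeros if needed. All these matrices lie in $\mathcal U$. Define the features

$$y_a=h_{T_a}(X),\qquad e_a=\langle\xi,O_aX\rangle,\qquad a=1,\dots,k .$$

Let $z_i$ and $v_i$ now denote the coordinates of $Z_i$ and $S(Z_i)$ in these bases. Put $\theta=(\log w_i,v_i,z_i)_i$ and

$$\mathsf M_\theta(y)=\frac{\sum_iw_ie^{\langle v_i,y\rangle}z_i}{\sum_iw_ie^{\langle v_i,y\rangle}} .$$

With $\theta^*$ representing $G_*$, we have

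$$\langle\xi,F_G(X)\rangle=\langle\phi_G(y),e\rangle,\qquad\phi_G=\mathsf M_\theta-\mathsf M_{\theta^*},\qquad\|\phi_G(y)\|\le2R .$$

We claim that

$$\|\partial^\beta\phi_G(y)\|\le C_0\,t\,(1+\|y\|)^2\qquad\text{for all }|\beta|\le4k.\tag{9}$$

All derivatives of the softmax are bounded. So, for bounded $\theta$, the function $\partial_y^\beta\mathsf M_\theta$ and its first two $\theta$-derivatives are at most $C(1+\|y\|)^2$. If a cell is empty, then $t\ge w_0$ and (9) follows.

Otherwise, represent $G_*$ by giving each $i\in\mathcal V_j$ the atom $Z_j^*$ and the weight $w_iw_j^*/\bar w_j$. Let $\bar\theta$ be obtained from $\theta$ by moving every atom to the barycenter of its cell. Then $\|\bar\theta-\theta^*\|\le Cu$, so $\mathsf M_{\bar\theta}-\mathsf M_{\theta^*}$ satisfies (9) with $u$ in place of $t$.

Along the segment from $\bar\theta$ to $\theta$, the first derivative of $\mathsf M$ vanishes at $\bar\theta$ for every $y$, because $\mathbb E_jE=0$. Since $\mathsf M$ is linear in the $z_i$, each term of the second derivative contains one gate displacement, of size at most $g$, and one further displacement, of size at most $Cs$. By Taylor's formula, $\mathsf M_\theta-\mathsf M_{\bar\theta}$ satisfies (9) with $sg$ in place of $t$. This proves the claim.

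Thus $\phi_G=C_0t\phi$ for some $\phi$ in the fixed class

$$\Phi=\big\{\phi\in C^{4k}(\mathbb R^k;\mathbb R^k):\ \|\partial^\beta\phi(y)\|\le(1+\|y\|)^2\text{ for all }|\beta|\le4k\big\}.$$

**Step 2 – Clipping.** Let $\ell_U$ stand for either $h_U(X)$ or $\langle\xi,UX\rangle$. Both are linear in $U$, and both are centered Gaussian quadratic forms when $X\sim\gamma$. So there is an absolute constant $c_1\in(0,1]$ with

$$\mathbb Ee^{c_1|\ell_U|}\le2\kappa\qquad\text{whenever }\|U\|\le2 .\tag{10}$$

Set $\Gamma=(4/c_1)(1+\log(1/\rho))$ and

$$V=\sup_{U\in\mathcal U}P_n\big(|\ell_U|-\Gamma/2\big)_+,$$

where the supremum covers both types of feature.

Let $\mathcal N\subset\mathcal U$ be a $1/4$-net of size at most $e^{Cdr}$. The difference between a point of $\mathcal U$ and its nearest net point splits, by the singular value decomposition, into two members of $\frac14\mathcal U$. Comparing support functions gives $\mathcal U\subset2\operatorname{conv}\mathcal N$. The expression defining $V$ is convex in $U$, so $V$ is at most its maximum over $2\mathcal N$. By (10),

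$$\mathbb Ee^{c_1nV}\le2|\mathcal N|\big(1+2\kappa e^{-c_1\Gamma/2}\big)^n\le2|\mathcal N|e^{2\kappa n\rho^2}\le e^{Cdr}.$$

Hence $\|V\|_{L^p}\le C\rho^2$.

Let $\tilde y,\tilde e$ be the features clipped coordinatewise to $[-\Gamma,\Gamma]$. Clipping has an effect only if the largest absolute feature, say $M$, exceeds $\Gamma$. In that case, both $|\langle\phi_G(y),e\rangle|$ and $|\langle\phi_G(\tilde y),\tilde e\rangle|$ are at most $2R\sqrt k\,M\le4R\sqrt k\,(M-\Gamma/2)$. So, for all $G$,

$$P_n\big|\langle\phi_G(y),e\rangle-\langle\phi_G(\tilde y),\tilde e\rangle\big|\le CV.\tag{11}$$

Taking expectations, the corresponding population average is at most $C\rho^2$.

**Step 3 – Chaining.** Consider $W=\langle\phi(\tilde y),\tilde e\rangle$, indexed by $(\phi,(O_a),(T_a))\in\Phi\times\mathcal U^{2k}$. Since $\xi$ is symmetric and clipping is odd, $PW=0$. Measure the distance between two indices by the maximum of the Frobenius distances and

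$$\sup_y\frac{\|\phi(y)-\phi'(y)\|}{(1+\|y\|)^{4k+2}} .$$

Outside the ball of radius $\delta^{-1/(4k)}$, this ratio is at most $2\delta$. The ball is covered by $C\delta^{-1/4}$ unit cubes. On a cube with center $y_0$, the functions $\phi/(1+\|y_0\|)^2$ form a uniformly bounded subset of $C^{4k}$. Hence $\Phi$ has entropy at most $C\delta^{-1/2}$, and the whole index set has entropy at most $Cdr\,\delta^{-1/2}$.

For two indices at distance at most $\delta$, we have $|W-W'|\le\Xi_1\Xi_2$, where

$$\Xi_1=C\big(1+\|\tilde y\|+\|\tilde y'\|+\|\tilde e\|\big)^{4k+3},\qquad\Xi_2=\delta+\|y-y'\|+\|e-e'\| .$$

Put $\Gamma_1=\Gamma^{4k+3}$, so that $\Xi_1\le C\Gamma_1$. By (10), $\mathbb E\Xi_1^4\le C$ and $\mathbb E\Xi_2^{2l}\le(2l)!\,(C\delta)^{2l}$. The Cauchy–Schwarz inequality gives, for all integers $l\ge2$,

$$\mathbb E|W-W'|^l\le l!\,(C\delta)^2(C\Gamma_1\delta)^{l-2}.$$

Bernstein's inequality therefore yields

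$$\|(P_n-P)(W-W')\|_{L^l}\le C\delta\big(\sqrt{l/n}+\Gamma_1l/n\big).$$

The same bound holds with $|W|-|W'|$ in place of $W-W'$.

Now chain along nets of mesh $2^{-j}$, starting from an index with $\phi=0$. At level $j$ there are at most $\exp(Cdr\,2^{j/2})$ links. Take $l=\lceil p+Cdr\,2^{j/2}\rceil$. The $L^p$ norm of the maximum over these links is then at most three times their largest $L^l$ norm. Summing over levels,

$$\Big\|\sup|P_nW|+\sup\big|(P_n-P)|W|\big|\Big\|_{L^p}\le C\sum_{j\ge0}2^{-j}\big(2^{j/4}\rho+2^{j/2}\Gamma_1\rho^2\big)\le C\rho .\tag{12}$$

The last step uses $\Gamma_1\rho\le C$, which holds because $\Gamma$ is logarithmic in $1/\rho$.

**Step 4 – Conclusion.** By Step 1 and (11), all $G\in\mathcal G$ satisfy

$$|P_n\langle\xi,F_G(X)\rangle|\le C_0t\sup|P_nW|+CV .$$

Since $t\le C$, the bounds (11) and (12) also show that

$$\Big\|\sup_G\big|(P_n-P)|\langle\xi,F_G(X)\rangle|\big|\Big\|_{L^p}\le C\rho .$$

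Take the conditional expectation given the inputs. Since $\mathbb E_\xi|\langle\xi,F\rangle|=\sqrt{2/\pi}\,\|F\|$, Jensen's inequality gives

$$\Big\|\sup_G\big|(P_n-P)\|F_G(X)\|\big|\Big\|_{L^p}\le C\rho .$$

Apply Markov's inequality to this last supremum, to $\sup|P_nW|$, and to $V$. Each exceeds three times its $L^p$ bound with probability at most $3^{-p}$. Since $3^{1-p}\le e^{-\Lambda dr}$, the proposition follows. ∎
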